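# Noise level-free parameter choice for arbitrary noise under a decay condition on the solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known deterministic oracle inequalities for minimization-based noise level-free parameter choice rules require a condition on the noise and a decay condition on the exact solution. It is shown that the noise condition can be dropped if the search range of the minimization is determined from the data and from an upper bound $D$ for the constant in the decay condition. For ordered spectral filters, the quasi-optimality rule then satisfies an oracle inequality with constant $4D+1$ for every data error. Conversely, on a set of solutions that is closed under spectral smoothing, an oracle inequality with constant $C$ for any noise level-free method forces the decay condition with constant $2C$. For Tikhonov regularization and Landweber iteration, knowledge of $D$ can be replaced by any noise bound below a solution-dependent threshold, and overestimating the noise then does not affect the error estimate. Under corresponding decay conditions with known constants, estimates for arbitrary noise are also proven for Hanke-Raus rules, the discrete quasi-optimality rule, perturbed operators, conjugate gradients, and nonlinear variational regularization.

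**Key words.** regularization, heuristic parameter choice rule, Bakushinskii veto, oracle inequality, quasi-optimality rule, Hanke-Raus rule

**AMS subject classifications.** 65J20, 47A52, 65J22

## 1. Introduction

Parameter choice rules that do not use the noise level, also called heuristic rules, are popular because this level is seldom known. Bakushinskii [1] showed that for an ill-posed problem no such rule converges for all solutions and all data errors. The deterministic theory begun in [15, 21] and brought into general form by Kindermann [14] therefore restricts the errors. It treats rules that minimize a functional $\psi(\alpha,y_\delta)$, and it derives an oracle inequality [14, Theorems 3.13 and 5.2] from two hypotheses. A *noise condition* makes $\psi$ dominate the propagated data error. A *decay condition* on the exact solution makes $\psi$ dominate the approximation error.

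The noise condition has been regarded as the indispensable one. It recurs in some form in later work on variational regularization [13, 17], L-curve methods [18], and nonlinear iterations [23], while statistical analyses prescribe a noise distribution instead [3, 11]. Yet it excludes errors of practical importance. Discretization errors need not satisfy it [14, Section 6], and it can fail almost surely for Gaussian noise in severely ill-posed problems [16]. For perturbed operators, the rules of [6] need both a noise condition and the size of the perturbation.

In this paper, we remove the noise condition. We keep the classical functionals, but minimize them only up to the first parameter at which a simple test fails. The test contains one dimensionless number $K$. If $K$ is at least twice the constant in the decay condition, then the quasi-optimality rule for an ordered spectral filter returns an element $x^*$ with

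$$\|x^*-x^\dagger\|\le(2K+1)\inf_n\big(\|R_ny-x^\dagger\|+\|R_n(y_\delta-y)\|\big)\qquad\text{for all }y_\delta\in Y,\tag{1.1}$$

where $R_n$ are the regularization operators. We also prove a converse. If any noise level-free method satisfies such an inequality for $x^\dagger$ and its smoothed versions, then $x^\dagger$ satisfies the decay condition, with a comparable constant. On sets closed under smoothing, the decay condition thus characterizes when worst case oracle inequalities are possible without the noise level.

Several ingredients have predecessors. Raus and Hämarik [22] introduced the quotient that appears in our test, together with the estimate used in the first half of the proof of Theorem 3.2. They showed, for arbitrary noise, that *some* local minimizer of the quasi-optimality functional is optimal up to a computable factor, but not that their algorithms select it. Data-dependent search ranges were studied in [7]. Comparisons of all pairs of approximations underlie Lepskii's balancing principle [20] and were used in [12] to adapt to an unknown contamination level. There the thresholds are known in advance, whereas ours are computed from the corrupted data. The decay condition is related to the saturation assumption for finite elements [2] and to the polished tail condition in statistics [24]. Finally, mere convergence without the noise level is known on sets where the problem is conditionally well-posed; see [19]. Inequality (1.1) is stronger: it adapts to the individual solution and the individual error, and uses neither a smoothness index nor a norm bound.

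Section 2 defines the rule, and Section 3 contains abstract error estimates. In Section 4 we prove (1.1) and its converse, show how a rough noise bound can replace the choice of $K$, and treat further functionals. Section 5 verifies the decay condition for several classes of solutions and covers perturbed operators, conjugate gradients, and nonlinear problems. The scope of the results is discussed in Section 6.

## 2. Noise level-free rules with a restricted search range

Let $A:X\to Y$ be a bounded linear operator between real Hilbert spaces, scaled such that $\|A\|^2\le\frac12$. Let $x^\dagger\in N(A)^\perp$ and

$$y=Ax^\dagger,\qquad y_\delta=y+e,\qquad\delta=\|e\|.$$

No assumption is made on $e\in Y$. By $E_t$ and $F_t$ we denote the spectral projectors of $A^*A$ and $AA^*$ for the interval $[0,t]$. The regularization parameters form a sequence $\frac12=\alpha_0>\alpha_1>\dots$ tending to $0$, and we put $\delta_n=\delta/\sqrt{\alpha_n}$.

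**Definition 2.1.** *An ordered filter is a sequence of Borel functions $g_n:[0,\frac12]\to[0,1/\alpha_n]$ such that $r_n(\lambda)=1-\lambda g_n(\lambda)$ is nonnegative, is nonincreasing in $n$ and in $\lambda$, and tends to $0$ as $n\to\infty$ for each $\lambda>0$.*

We use the following examples, always with the stated parameters:

- Tikhonov regularization: $r_n(\lambda)=\alpha_n/(\alpha_n+\lambda)$ with $\alpha_n=2^{-n-1}$;
- Landweber iteration: $r_n(\lambda)=(1-\lambda)^{n+2}$ with $\alpha_n=1/(n+2)$;
- spectral cutoff: $r_n=\mathbf 1_{[0,\alpha_n]}$ with $\alpha_n=2^{-n-1}$.

We also write $r_n$ for $r_n(A^*A)$ and set

$$R_n=g_n(A^*A)A^*,\quad x_n=R_ny,\quad z_n=R_ny_\delta,\quad B_n=\|r_nx^\dagger\|,\quad V_n=\|R_ne\|.$$

The approximation error $B_n$ decreases to $0$. The propagated error $V_n$ is nondecreasing, and $V_n\le\delta_n$. For $j\le m$ and $\lambda>0$ we have $0\le r_j-r_m\le r_j$ and $0\le g_m-g_j\le g_m$. Hence

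$$\max\{\|z_j-x^\dagger\|,\|z_m-z_j\|\}\le B_j+V_m,\qquad j\le m.\tag{2.1}$$

Errors are compared with the oracle bound for the actual noise and with its worst case version,

$$\mathcal O(x,e)=\inf_n\big(\|r_nx\|+\|R_ne\|\big),\qquad \mathcal E(x,\delta)=\inf_n\big(\|r_nx\|+\delta/\sqrt{\alpha_n}\big).$$

Clearly $\mathcal O(x^\dagger,e)\le\mathcal E(x^\dagger,\delta)\to0$ as $\delta\to0$. Under a source condition

$$x^\dagger=(A^*A)^\mu w,\qquad\mu>0,\tag{2.2}$$

one has $\mathcal E(x^\dagger,\delta)=O(\delta^{2\mu/(2\mu+1)})$ in the three examples, provided that $\mu\le1$ for Tikhonov regularization [5].

The quasi-optimality functional is $\psi_n^{QO}(z)=\|r_nR_nz\|$; see [14, 21]. It satisfies

$$\psi_n^{QO}(y)=\|r_n(I-r_n)x^\dagger\|\le B_n,\qquad\psi_n^{QO}(e)\le V_n.\tag{2.3}$$

**Definition 2.2.** *The decay constant $D(x^\dagger)$ is the smallest $D\ge1$ such that*

$$B_n\le D\,\psi_n^{QO}(y)\qquad\text{for all }n,\tag{2.4}$$

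*and $D(x^\dagger)=\infty$ if there is no such number.*

The *decay condition* (2.4) is the first inequality in [14, (3.14)]. For Tikhonov regularization and Landweber iteration, it is derived in [14, Lemma 4.10] from the spectral condition [14, (4.16)] with a linear index function. It is invariant under scaling of $x^\dagger$.

We define the rule in a form that applies to nonlinear methods as well.

**Definition 2.3.** *Let $(z_n)_{n\ge0}$ be a sequence in a complete metric space with metric $d$, let $\psi_n\ge0$, and let $K\ge2$. Put*

$$N=\inf\{m\ge1:\ d(z_m,z_j)>K\psi_j\ \text{ for some }j<m\}.\tag{2.5}$$

*The restricted rule returns the following element $x^*$.*

- *If $N<\infty$, then $x^*=z_{n^*}$, where $n^*$ minimizes $\psi_n$ over $0\le n<N$.*
- *If $N=\infty$ and $\inf_n\psi_n>0$, then $x^*=z_{n^*}$, where $n^*$ is the first index with $\psi_{n^*}\le2\inf_n\psi_n$.*
- *If $N=\infty$ and $\inf_n\psi_n=0$, then $x^*=\lim_nz_n$.*

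In the last case the sequence is Cauchy, because all $z_m$ with $m>j$ lie within $K\psi_j$ of $z_j$. For an ordered filter and $y_\delta$ outside the domain of $A^\dagger$, we have $\|z_n\|\to\infty$. Then $N$ is finite, and only $z_0,\dots,z_N$ and $\psi_0,\dots,\psi_{N-1}$ have to be computed.

## 3. Abstract error estimates

A noise condition serves to make $\psi_n$ a reliable error estimator. We only ask for reliability up to an unknown monotone term.

**Condition 3.1.** *There are $D>0$ and a nondecreasing sequence $W_n\ge0$ such that*

$$\max\{d(z_j,x^\dagger),d(z_m,z_j)\}\le D\psi_j+W_m\qquad\text{for all }j\le m.$$

**Theorem 3.2.** *Let Condition 3.1 hold and let $K\ge\max\{2,2D\}$. Then*

$$d(x^*,x^\dagger)\le\max\{d(z_n,x^\dagger)+2K\psi_n,\ 2W_n\}\qquad\text{for every }n.$$

*Proof.* Let first $n<N$. If $x^*=z_{n^*}$ with $n^*\ge n$, or if $x^*$ is the limit, then $d(x^*,z_n)\le K\psi_n$ by (2.5). If $n^*<n$, then $d(x^*,z_n)\le K\psi_{n^*}\le2K\psi_n$. The triangle inequality gives the first bound.

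Now let $n\ge N$. There is $j<N$ with

$$K\psi_j<d(z_N,z_j)\le D\psi_j+W_N.$$

Since $K\ge2D$, it follows that $D\psi_j\le W_N$. By Condition 3.1 and the minimality of $\psi_{n^*}$,

$$d(x^*,x^\dagger)\le D\psi_{n^*}+W_{n^*}\le D\psi_j+W_N\le2W_n.\qquad\square$$

The second half of this proof replaces the noise condition. When the test fails, $W_N$ is already comparable to or larger than the error of $x^*$, so nothing is lost by discarding the later indices.

**Corollary 3.3.** *Consider an ordered filter and seminorms $\psi_n(\cdot)$ on $Y$, and apply the restricted rule with $\psi_n=\psi_n(y_\delta)$ and $K\ge2$. Let $U_n\ge\max\{V_n,\psi_n(e)\}$ be nondecreasing, and put*

$$\varepsilon_K=\sup_n\Big(B_n-\frac K2\psi_n(y)\Big)_+.\tag{3.1}$$

*Then*

$$\|x^*-x^\dagger\|\le\inf_n\big(B_n+2K\psi_n(y)+(2K+1)U_n\big)+2\varepsilon_K.$$

*Proof.* We have $B_j\le\frac K2(\psi_j+U_j)+\varepsilon_K$. By (2.1), Condition 3.1 holds with $D=K/2$ and $W_m=(K/2+1)U_m+\varepsilon_K$. Insert $\|z_n-x^\dagger\|\le B_n+U_n$ and $\psi_n\le\psi_n(y)+U_n$ into Theorem 3.2. $\square$

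## 4. Analysis of specific rules

In Sections 4.1–4.3, $\psi_n(\cdot)$ is the quasi-optimality functional and $\psi_n=\psi_n(y_\delta)$.

### 4.1. The quasi-optimality rule

**Theorem 4.1 (Oracle inequality for arbitrary noise).** *For every ordered filter, every $x^\dagger\in N(A)^\perp$, every $e\in Y$, and every $K\ge2$, the restricted quasi-optimality rule satisfies*

$$\|x^*-x^\dagger\|\le(2K+1)\,\mathcal O(x^\dagger,e)+2\varepsilon_K.\tag{4.1}$$

*The number $\varepsilon_K$ from (3.1) does not depend on the noise, and $\varepsilon_K=0$ if $K\ge2D(x^\dagger)$.*

*For Tikhonov regularization and Landweber iteration, $\varepsilon_K\to0$ as $K\to\infty$ for every $x^\dagger$, and (2.2) implies $\varepsilon_K\le(2/K)^\mu\|w\|$.*

*Proof.* The first part follows from (2.3) and Corollary 3.3 with $U_n=V_n$.

For the two particular methods we have $1-r_n(\lambda)\ge\lambda$, so that $\|A^*Ar_nx^\dagger\|\le\psi_n(y)$. In particular,

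$$B_n>0\ \Longrightarrow\ \psi_n(y)>0.\tag{4.2}$$

Together with $B_n\to0$, this gives $\varepsilon_K\to0$. Under (2.2), the interpolation inequality yields $B_n^{\mu+1}\le\psi_n(y)^\mu\|w\|$. Hence $B_n>\frac K2\psi_n(y)$ is only possible if $B_n\le(2/K)^\mu\|w\|$. $\square$

### 4.2. Necessity of the decay condition

The *smoothed versions* of $x^\dagger$ form the set

$$\Sigma(x^\dagger)=\{h(A^*A)x^\dagger:\ h:[0,\tfrac12]\to[0,1]\text{ nondecreasing}\}.$$

It contains $x^\dagger$. A noise level-free method is an arbitrary map $\mathcal R:Y\to X$. It need not arise from a parameter choice, and it may depend on the set of solutions under consideration.

**Theorem 4.2 (Converse theorem).** *Consider an ordered filter and the inequality*

$$\|\mathcal R(Ax+e)-x\|\le C\,\mathcal O(x,e)\qquad\text{for all }x\in\Sigma(x^\dagger),\ e\in Y.\tag{4.3}$$

1. *If $D(x^\dagger)\le D<\infty$, then the restricted quasi-optimality rule with $K=2D$ satisfies (4.3) with $C=4D+1$.*
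2. *If some map $\mathcal R$ satisfies (4.3), then (2.4) holds with the constant $2C$.*
3. *For Tikhonov regularization and Landweber iteration, suppose that some map satisfies (4.3) with the larger bound $\mathcal E(x,\|e\|)$ in place of $\mathcal O(x,e)$. Then (2.4) holds with the constant $(C+2)^2$.*

*Proof.* 1. Let $x=h(A^*A)x^\dagger\in\Sigma(x^\dagger)$. The functions $h^2$ and $(1-r_n)^2$ are both nondecreasing. Chebyshev's integral inequality for the measure $r_n^2\,d\|E_\lambda x^\dagger\|^2$ gives

$$\psi_n(Ax)^2B_n^2\ge\psi_n(y)^2\|r_nx\|^2.$$

Moreover, $B_n=0$ implies $r_nx=0$. Hence $D(x)\le D(x^\dagger)$, and Theorem 4.1 applies.

2. Since $\mathcal O(x^\dagger,0)=0$, we have $\mathcal R(y)=x^\dagger$. Fix $n$. The same data can be written as $y=Ax+e$ with

$$x=(I-r_n)x^\dagger\in\Sigma(x^\dagger),\qquad e=Ar_nx^\dagger.$$

For this pair, $r_nx=R_ne=r_n(I-r_n)x^\dagger$. Therefore

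$$B_n=\|\mathcal R(y)-x\|\le C\big(\|r_nx\|+\|R_ne\|\big)=2C\psi_n(y).$$

3. Again $\mathcal R(y)=x^\dagger$. Now take $x=(I-r_n^2)x^\dagger$ and $e=Ar_n^2x^\dagger$. Then $\|r_nx\|\le2\psi_n(y)$. Both methods satisfy $\lambda r_n(\lambda)/\alpha_n\le1-r_n(\lambda)$, so the Cauchy-Schwarz inequality gives

$$\frac{\|e\|^2}{\alpha_n}\le\int r_n^2(1-r_n)\,d\|E_\lambda x^\dagger\|^2\le B_n\psi_n(y).$$

Consequently,

$$B_n\le\psi_n(y)+\|x^\dagger-x\|\le(1+2C)\psi_n(y)+C\sqrt{B_n\psi_n(y)}.$$

The last term is at most $\frac12B_n+\frac12C^2\psi_n(y)$, and the assertion follows. $\square$

Call $S\subset N(A)^\perp$ *closed under smoothing* if $\Sigma(x)\subset S$ for all $x\in S$. Applying the theorem to each element of $S$ gives a characterization.

**Corollary 4.3.** *Let $S$ be closed under smoothing and $D_S=\sup_{x\in S}D(x)$. A noise level-free method that satisfies the inequality in (4.3) for all $x\in S$ and $e\in Y$, with some constant $C$, exists if and only if $D_S<\infty$. If $1<D_S<\infty$, the best constant lies between $D_S/2$ and $4D_S+1$.*

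Two further consequences hold for Tikhonov regularization and Landweber iteration when $R(A)$ is not closed. Choose unit vectors $u_k$ with spectral support in $[s_k,t_k]$, where $0<s_k\le t_k\to0$. From $1-r_0(\lambda)\le2\lambda$ and $1-r_n(\lambda)\ge\lambda$ we get

$$\frac1{2t_k}\le D(u_k)\le\frac1{s_k}.$$

First, a source condition cannot replace the decay condition. Every set $\{(A^*A)^\mu w:\|w\|\le1\}$ is closed under smoothing and contains nonzero multiples of all $u_k$, so $D_S=\infty$.

Second, no noise level-free method converges in the worst case on the whole set $\{x:D(x)<\infty\}$. It would map $Au_k$ to $u_k$, although $Au_k\to0$; this is the argument of [1]. Some additional information, such as the choice of $K$, is therefore unavoidable.

### 4.3. Unknown decay constant

This information can also be a bound $\bar\delta\ge\delta$, $\bar\delta>0$, which may exceed $\delta$ by an arbitrary factor. We use it to estimate $D(x^\dagger)$ and to provide a safeguard. Put $v_n=\bar\delta/\sqrt{\alpha_n}$ and

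$$\hat D=\max\Big(\{1\}\cup\Big\{\frac{\|z_m-z_j\|}{\psi_j+2v_m}:\ j<m,\ \alpha_m\ge\bar\delta^2\Big\}\Big),\qquad\zeta=\inf_n(\psi_n+2v_n).$$

Let $x^*$ be the result of the restricted rule with $K=3\hat D$. Let $\bar x=z_{\bar n}$ be given by the balancing principle [20]: $\bar n$ is the smallest $n$ with $\|z_m-z_n\|\le2v_m$ for all $m>n$. Fix an increasing function $\chi$ with $\chi(t)\to0$ and $\chi(t)/t\to\infty$ as $t\to0$, for instance $\chi(t)=t\log(2+1/t)$. Define

$$\hat x=\begin{cases}x^*&\text{if }\|x^*-\bar x\|\le\chi(\zeta),\\ \bar x&\text{otherwise.}\end{cases}$$

**Theorem 4.4.** *Consider Tikhonov regularization or Landweber iteration. For every $x^\dagger\in N(A)^\perp$ and $\|e\|\le\bar\delta$,*

$$\|\hat x-x^\dagger\|\le6\,\mathcal E(x^\dagger,\bar\delta)+\chi\big(3\,\mathcal E(x^\dagger,\bar\delta)\big),\tag{4.4}$$

*so the method converges as $\bar\delta\to0$. If $D(x^\dagger)<\infty$, then there is $\bar\delta_0>0$, depending on $x^\dagger$, such that*

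$$\|\hat x-x^\dagger\|\le\big(6D(x^\dagger)+1\big)\,\mathcal O(x^\dagger,e)\qquad\text{whenever }\|e\|\le\bar\delta\le\bar\delta_0.\tag{4.5}$$

*Proof.* Write $\mathcal E=\mathcal E(x^\dagger,\bar\delta)$, and let $l$ be the first index with $B_l\le v_l$. By (2.1), $\bar n\le l$ and $\|\bar x-x^\dagger\|\le4v_l$. For $n\ge l$ we have $v_n\ge v_l$, and for $n<l$ we have $B_n\ge B_{l-1}>v_{l-1}\ge v_l/\sqrt2$. Thus $v_l\le\sqrt2\,\mathcal E$ and $\|\bar x-x^\dagger\|\le6\mathcal E$. Since $\zeta\le3\mathcal E$ by (2.3), we obtain (4.4).

Let $D=D(x^\dagger)<\infty$. For $j\le m$,

$$B_j+v_m\le D(\psi_j+v_j)+v_m\le D(\psi_j+2v_m).$$

This shows that $\mathcal E\le D\zeta$ and, by (2.1), that $\hat D\le D$.

Fix $j<m$ with $\psi_j(y)>0$. As $\bar\delta\to0$, the corresponding quotient in $\hat D$ tends to $\|x_m-x_j\|/\psi_j(y)$, uniformly in $\|e\|\le\bar\delta$. As $m\to\infty$, this limit tends to $B_j/\psi_j(y)$. Hence $\hat D\to D$ uniformly, and $2D\le K\le3D$ for small $\bar\delta$. By Theorem 4.1, $x^*$ then satisfies the bound in (4.5). Moreover,

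$$\|x^*-\bar x\|\le(6D+7)\mathcal E\le(6D+7)D\zeta.$$

Since $0<\zeta\le3\mathcal E\to0$, the right-hand side is at most $\chi(\zeta)$ for small $\bar\delta$. Then $\hat x=x^*$. $\square$

### 4.4. Hanke-Raus rules and the discrete quasi-optimality rule

With $Q$ the orthogonal projector onto $\overline{R(A)}$, the Hanke-Raus functionals [8, 14] are

$$\psi_n^{HR}(z)=\alpha_n^{-1/2}\big\|r_n(AA^*)^{1+\frac1{2\tau}}Qz\big\|,\qquad\tau\in(0,\infty].$$

For spectral cutoff we use the following form of the decay condition, which is [14, (5.8)] with a linear index function: for some $D_0\ge1$,

$$T(t):=\|E_tx^\dagger\|\le D_0\,t^{-1/2}\|F_ty\|,\qquad0<t\le\tfrac12.\tag{4.6}$$

**Proposition 4.5.** *The restricted Hanke-Raus rule satisfies $\|x^*-x^\dagger\|\le(2K+1)\mathcal E(x^\dagger,\delta)$ for all $e\in Y$ in the following cases:*

- *Tikhonov regularization with $\tau=1$ and $K\ge2D(x^\dagger)$;*
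- *spectral cutoff with (4.6) and $K\ge2D_0$.*

*Proof.* In the first case, $\psi_n^{HR}(y)^2=\int r_n^2(1-r_n)\,d\|E_\lambda x^\dagger\|^2$ lies between $\psi_n^{QO}(y)^2$ and $B_n^2$. In the second case, $B_n=T(\alpha_n)$ and $B_n/D_0\le\psi_n^{HR}(y)\le B_n$. Apply Corollary 3.3 with $U_n=\delta_n$ and $\varepsilon_K=0$. $\square$

The discrete quasi-optimality functional needs no linear structure. In the next theorem, $x_n$ and $z_n$ may be the results of any method for unperturbed and perturbed input.

**Theorem 4.6.** *Let $(x_n)$ and $(z_n)$ be sequences in a complete metric space, and suppose that, for some $D\ge1$,*

$$b_n:=\sup_{m\ge n}d(x_m,x^\dagger)\le D\,d(x_n,x_{n+1})\qquad\text{for all }n.\tag{4.7}$$

*Then the restricted rule with $\psi_n=d(z_n,z_{n+1})$ and $K\ge4D$ satisfies*

$$d(x^*,x^\dagger)\le(4K+1)\inf_n\Big(b_n+\max_{j\le n+1}d(z_j,x_j)\Big).$$

*Proof.* Denote the maximum by $U_n$. For $j\le m$,

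$$d(z_m,x^\dagger)\le b_j+U_m\le D\psi_j+(2D+1)U_m.$$

Thus Condition 3.1 holds with the constant $2D$ and $W_m=(4D+2)U_m$. Since $\psi_n\le2(b_n+U_n)$ and $8D+4\le4K+1$, Theorem 3.2 gives the result. $\square$

Condition (4.7) holds with $D=1/(1-q)$ if $d(x_{n+1},x^\dagger)\le q\,d(x_n,x^\dagger)$ for all $n$ and some $q<1$.

## 5. Case studies

### 5.1. Solutions that satisfy the decay condition

We first show that one value of $K$ can serve solutions of very different smoothness.

**Proposition 5.1.**

1. *For Tikhonov regularization and Landweber iteration, (4.6) implies $D(x^\dagger)\le8D_0^2+2$.*
2. *If $c_1t^\mu\le T(t)\le c_2t^\mu$ on $(0,\frac12]$ with $c_1,\mu>0$, then (4.6) holds with $D_0=2(2c_2/c_1)^{1/(2\mu)}$.*
3. *Let $A$ be compact, and let $A^*A$ have the positive eigenvalues $\frac12=\lambda_1\ge\lambda_2\ge\dots$ with $\lambda_k\le\Lambda\lambda_{2k}$. Let $\xi_k$ be the corresponding Fourier coefficients of $x^\dagger$. If $k^p|\xi_k|$ is nonincreasing for some $p>\frac12$, then (4.6) holds with $D_0=\Lambda\sqrt{4p/(2p-1)}$.*

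*Proof.* 1. Both methods satisfy $r_n(1-r_n)\ge\lambda/(8\alpha_n)$ for $\lambda\le\alpha_n$, and $r_n\le\frac12$ for $\lambda>\alpha_n$. By (4.6) and the Cauchy-Schwarz inequality,

$$T(\alpha_n)^2\le D_0^2\int_{[0,\alpha_n]}\frac\lambda{\alpha_n}\,d\|E_\lambda x^\dagger\|^2\le8D_0^2\,T(\alpha_n)\,\psi_n^{QO}(y).$$

It remains to use $B_n\le T(\alpha_n)+2\psi_n^{QO}(y)$.

2. With $L=(2c_2/c_1)^{1/\mu}$ we have $T(t/L)\le T(t)/2$. Hence

$$\frac{\|F_ty\|^2}t\ge\frac{T(t)^2-T(t/L)^2}L\ge\frac{3T(t)^2}{4L}.$$

3. By monotonicity, $\sum_{k\ge2n}\xi_k^2\le(1+\frac{2n}{2p-1})\xi_{2n}^2$ and $n\xi_{2n}^2\le\sum_{n\le k<2n}\xi_k^2$. Therefore

$$\sum_{k\ge n}\xi_k^2\le\frac{4p}{2p-1}\sum_{n\le k<2n}\xi_k^2.\tag{5.1}$$

Given $t$, let $n$ be the first index with $\lambda_n\le t$. If $n=1$, then $t=\lambda_1\le\Lambda\lambda_2$. Otherwise $t<\lambda_{n-1}\le\Lambda^2\lambda_{4n-4}\le\Lambda^2\lambda_{2n}$. In both cases the last sum in (5.1) is at most $\Lambda^2\|F_ty\|^2/t$. $\square$

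The class in part 3 contains the sequences $k^{-s}$ for all $s\ge p$, exponentially decaying sequences, and their truncations, with arbitrary signs and amplitudes. Note also that (5.1) does not involve the eigenvalues. It gives (4.7) for the truncated singular value decomposition with $2^n-1$ terms, so Theorem 4.6 covers severely ill-posed problems as well.

For Theorem 4.4, only the finiteness of $D(x^\dagger)$ matters. In periodic deconvolution this is automatic for a large class of functions. The class includes all piecewise polynomial functions on finite partitions described by polynomial inequalities.

**Proposition 5.2.** *Let $A$ be a convolution operator on $L^2(\mathbb R^d/\mathbb Z^d)$ such that $A^*A$ has the Fourier multipliers $\lambda_k\asymp(1+|k|)^{-2a}$, $a>0$. If $x^\dagger\in L^2$ is semialgebraic, or more generally globally subanalytic, on $[0,1)^d$, then $D(x^\dagger)<\infty$ for Tikhonov regularization.*

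*Proof.* Let $x^\dagger\ne0$, fix an integer $l\ge2a$, and denote translation by $v$ by $S_v$. For $0<h<1$, Parseval's identity gives

$$\Omega(h):=\int_{[0,1]^d}\|(S_{hv}-I)^lx^\dagger\|^2\,dv\asymp\sum_k\min\{1,h|k|\}^{2l}|\hat x^\dagger_k|^2.$$

Indeed, $\int_{[0,1]^d}|\exp(2\pi i\,\xi\cdot v)-1|^{2l}dv$ is comparable to $|\xi|^{2l}$ near $0$, is positive elsewhere, and has a positive limit at infinity.

The function $\Omega$ is a finite parameter integral of a nonnegative globally subanalytic function. By [4], such an integral is a polynomial in globally subanalytic functions of the parameter and their logarithms. These functions have convergent Puiseux expansions at $0$. Hence $\Omega$ either vanishes near $0$ or is asymptotic to $ch^\kappa|\log h|^\nu$ with $c>0$ and an integer $\nu\ge0$. In the latter case $\kappa>0$, because $\Omega(h)\to0$. Now

$$H(\alpha):=\int\min\{1,\alpha/\lambda\}^{l/a}\,d\|E_\lambda x^\dagger\|^2\asymp\Omega(\alpha^{1/(2a)})+\alpha^{l/a}|\hat x_0^\dagger|^2,$$

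so there is $L>1$ with $H(\alpha/L)\le H(\alpha)/2$ for all small $\alpha$.

Put $I_n=\int_{\lambda>\alpha_n/L}r_n^2\,d\|E_\lambda x^\dagger\|^2$. Since $l/a\ge2$, we obtain for large $n$

$$T(\alpha_n/L)^2\le H(\alpha_n/L)\le\tfrac12H(\alpha_n)\le\tfrac12T(\alpha_n/L)^2+2I_n.$$

Thus $B_n^2\le5I_n\le5(1+L)^2\psi_n^{QO}(y)^2$. The finitely many remaining indices are covered by (4.2). $\square$

### 5.2. Perturbed operators

Suppose that only an operator $A_\eta$ with $\|A_\eta-A\|\le\eta$ is available, for example a discretization. Neither $\eta$ nor $\delta$ is known.

**Theorem 5.3.** *Let $z_n=(A_\eta^*A_\eta+\alpha_nI)^{-1}A_\eta^*y_\delta$ with $\alpha_n=2^{-n-1}$, and let $\psi_n=\|z_{n+1}-z_n\|$. Let $K\ge8D(x^\dagger)$, where the decay constant refers to Tikhonov regularization for $A$. Then, for all $e$ and all such $A_\eta$,*

$$\|x^*-x^\dagger\|\le(4K+1)\,\mathcal E\big(x^\dagger,\delta+3\eta\|x^\dagger\|\big).$$

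*Proof.* For Tikhonov regularization,

$$r_n-r_{n+1}=r_n\frac\lambda{\alpha_n+2\lambda}\ge\tfrac12r_n(1-r_n).\tag{5.2}$$

Hence (4.7) holds with $D=2D(x^\dagger)$. With $\tilde r_n=r_n(A_\eta^*A_\eta)$, we have

$$\tilde r_n-r_n=\alpha_n^{-1}\tilde r_n\big[(A-A_\eta)^*A+A_\eta^*(A-A_\eta)\big]r_n.$$

Since $\|Ar_n\|$ and $\|\tilde r_nA_\eta^*\|$ are at most $\sqrt{\alpha_n}/2$, it follows that $\|\tilde r_n-r_n\|\le\eta/\sqrt{\alpha_n}$. The identity

$$z_n-x_n=\alpha_n^{-1}\tilde r_nA_\eta^*(y_\delta-A_\eta x^\dagger)+(r_n-\tilde r_n)x^\dagger$$

now gives $\|z_n-x_n\|\le(\delta+3\eta\|x^\dagger\|)/(2\sqrt{\alpha_n})$. Apply Theorem 4.6. $\square$

### 5.3. Conjugate gradients

With a polynomial $p(\lambda)=1-\lambda g(\lambda)$ we associate the element $g(A^*A)A^*y_\delta$, whose residual is $p(AA^*)y_\delta$. The $k$th conjugate gradient iterate for the normal equation belongs to the polynomial $p_k$ that minimizes the residual norm among all $p$ of degree at most $k$ with $p(0)=1$. The iteration terminates when $A^*p_k(AA^*)y_\delta=0$. Up to termination, $p_k$ has $k$ simple zeros in $(0,\|A\|^2]$, and the zeros of consecutive polynomials interlace [5, Chapter 7]. Hence $\gamma_k=-p_k'(0)$ is strictly increasing and $\gamma_k\ge2k$.

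Let $\alpha_n=2^{-n-1}$. As in [10], we interpolate between iterates. Put

$$P_n=(1-s)p_k+sp_{k+1},$$

where $k$ and $s\in(0,1]$ are determined by $-P_n'(0)=1/\alpha_n$. If the iteration terminates at $k$ with $\gamma_k<1/\alpha_n$, put instead $P_n(\lambda)=p_k(\lambda)(1-(1/\alpha_n-\gamma_k)\lambda)$, which represents the final iterate. Let $z_n$ belong to $P_n$, and use the Hanke-Raus functional

$$\psi_n=\rho_n/\sqrt{\alpha_n},\qquad\rho_n=\|Az_n-y_\delta\|.$$

The following estimates are variants of known ones [5, 10].

**Lemma 5.4.** *The sequence $\rho_n$ is nonincreasing. All zeros of $P_n$ are real, and the smallest one satisfies $\theta_n\ge\alpha_n$. Moreover,*

$$(1-\lambda/\alpha_n)_+\le P_n(\lambda)\le\exp(-\lambda/\alpha_n),\qquad0\le\lambda\le\theta_n,\tag{5.3}$$

$$\rho_n^2\le\int_{[0,\theta_n]}\exp(-\lambda/\alpha_n)\,d\|F_\lambda y_\delta\|^2,\tag{5.4}$$

$$\|z_n-x^\dagger\|\le T(t)+\delta_n+(\rho_n+\delta)/\sqrt t,\qquad0<t\le\theta_n.\tag{5.5}$$

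*Proof.* Let $w_k=p_k(AA^*)y_\delta$. By minimality,

$$\langle w_k,q(AA^*)y_\delta\rangle=\|w_k\|^2\qquad\text{if }\deg q\le k,\ q(0)=1.\tag{5.6}$$

In particular, $w_{k+1}\perp w_k-w_{k+1}$. Thus the residual norm is nonincreasing along each interpolation segment.

For $s<1$, the polynomial $P_n$ alternates in sign at the zeros of $p_{k+1}$. It therefore has $k$, and hence $k+1$, real zeros. In the other cases the zeros are obviously real. They are positive, since $P_n>0$ on $(-\infty,0]$, and their reciprocals add up to $1/\alpha_n$. This gives $\theta_n\ge\alpha_n$, and (5.3) follows from the product form of $P_n$.

For an interpolated iterate, take $q(\lambda)=P_n(\lambda)/(1-\lambda/\theta_n)$. By convexity and (5.6),

$$\rho_n^2\le(1-s)\|w_k\|^2+s\|w_{k+1}\|^2=\int P_nq\,d\|F_\lambda y_\delta\|^2.$$

Here $P_nq\le0$ for $\lambda>\theta_n$, while $0\le q\le1$ on $[0,\theta_n]$. This proves (5.4). After termination the residual is $F_0y_\delta$, and (5.4) is immediate.

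Finally, write $P_n=1-\lambda g$. By (5.3), $|P_n|\le1$ and $\lambda g^2\le1/\alpha_n$ on $[0,t]$, so $\|E_t(z_n-x^\dagger)\|\le T(t)+\delta_n$. The complementary part has norm at most $\|A(z_n-x^\dagger)\|/\sqrt t$. This proves (5.5). $\square$

**Theorem 5.5.** *Let (4.6) hold and let $K\ge32D_0$. For every $e\in Y$, the restricted rule for the interpolated conjugate gradient iterates satisfies*

$$\|x^*-x^\dagger\|\le3K\inf_n\Big(\big\|\exp\big(-A^*A/(4\alpha_n)\big)x^\dagger\big\|+\delta_n\Big).$$

*If in addition (2.2) holds with any $\mu>0$, the error is $O(\delta^{2\mu/(2\mu+1)})$.*

*Proof.* Let $j\le m$ and $t=\alpha_j/2$. We claim that

$$\|z_m-x^\dagger\|\le2T(t)+\sqrt2\,\psi_j+3\delta_m.\tag{5.7}$$

If $\theta_m\ge t$, this follows from (5.5) and $\rho_m\le\rho_j$. If $\theta_m<t$, then (5.4) gives $\rho_m\le\delta+\sqrt{\alpha_m}\,T(t)$. In this case we apply (5.5) with $\alpha_m$ in place of $t$ and use $T(\alpha_m)\le T(t)$.

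By (5.3), $P_j\ge\frac12$ on $[0,t]$, so that $\|F_ty\|\le2\rho_j+\delta$. Condition (4.6) yields $T(t)\le\sqrt2D_0(2\psi_j+\delta_j)$. Inserting this into (5.7), we find

$$\|z_m-x^\dagger\|\le8D_0\psi_j+6D_0\delta_m,\qquad j\le m.$$

Thus Condition 3.1 holds with $D=16D_0$ and $W_m=12D_0\delta_m$, and Theorem 3.2 gives $\|x^*-x^\dagger\|\le\frac94K\psi_n+\frac34K\delta_n$ for every $n$. Finally, (5.4) and $s\exp(-s)\le\exp(-s/2)$ imply

$$\psi_n\le\delta_n+\big\|\exp\big(-A^*A/(4\alpha_n)\big)x^\dagger\big\|.$$

Under (2.2), the last norm is $O(\alpha_n^\mu)$. $\square$

### 5.4. Nonlinear variational regularization

Let $\mathcal F:\mathcal D\to Y$ map a topological space into a normed space, and let $J:\mathcal D\to[0,\infty)$. Let $y=\mathcal F(x^\dagger)$ and $\delta=\|y_\delta-y\|$. We assume that the sublevel sets of $J$ are sequentially compact, and that $J$ and $\|\mathcal F(\cdot)-y_\delta\|$ are sequentially lower semicontinuous. No convexity is required. With $\alpha_n=2^{-n-1}$ for $n\in\mathbb Z$, let $z_n$ attain

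$$G_n=\min_{x\in\mathcal D}\Big(\frac{\|\mathcal F(x)-y_\delta\|^2}{\alpha_n}+J(x)\Big),\qquad\text{and put}\qquad\psi_n^2=\frac{\|\mathcal F(z_n)-y_\delta\|^2}{\alpha_n}.$$

We now apply the test to the minimal values:

$$N=\inf\{m\ge1:\ G_m-G_j>K\psi_j^2\ \text{ for some }0\le j<m\}.$$

If $N<\infty$, let $x^*=z_N$. Otherwise $(G_n)_{n\ge0}$ is bounded, and we let $x^*$ be the limit of a subsequence of $(z_n)_{n\ge0}$.

The role of the approximation error is taken by the defect of the Tikhonov functional (cf. [9]),

$$\Delta(\alpha)=\sup_{x\in\mathcal D}\Big(J(x^\dagger)-J(x)-\frac{\|\mathcal F(x)-y\|^2}\alpha\Big)\ge0,\qquad\Delta_n=\Delta(\alpha_n).$$

The decay condition now reads, with $D\ge1$,

$$\Delta_n\le D(\Delta_n-\Delta_{n+1}),\qquad n\ge0.\tag{5.8}$$

**Theorem 5.6.** *Let (5.8) hold and let $K\ge17D$. Then, for arbitrary noise,*

$$\|\mathcal F(x^*)-y\|\le6\sqrt D\,\delta,\qquad J(x^*)-J(x^\dagger)\le40K\inf_{n\ge0}(\Delta_n+\delta_n^2).\tag{5.9}$$

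*Suppose in addition that an error measure $\ell\ge0$ satisfies the variational source condition*

$$\ell(x)\le J(x)-J(x^\dagger)+\varphi(\|\mathcal F(x)-y\|),\qquad x\in\mathcal D,$$

*where $\varphi$ is concave and increasing with $\varphi(0)=0$. Then $\ell(x^*)\le131K\varphi(\delta)$ whenever $0<\delta^2\le\varphi(\delta)/2$.*

*Proof.* From $\frac12\|u\|^2-\delta^2\le\|u-e\|^2\le2\|u\|^2+2\delta^2$, and by inserting $x^\dagger$, we obtain

$$-\Delta_{n-1}-\delta_n^2\le G_n-J(x^\dagger)\le\min\{\delta_n^2,\ 2\delta_n^2-\Delta_{n+1}\}.\tag{5.10}$$

Inserting $z_j$ into the functional with index $m$ gives

$$G_m-G_j\le(2^{m-j}-1)\psi_j^2,\qquad j,m\in\mathbb Z.\tag{5.11}$$

The choice $j=n$, $m=n-1$, together with (5.10), shows that

$$\psi_n^2\le2(G_n-G_{n-1})\le2\Delta_{n-2}+3\delta_n^2.\tag{5.12}$$

Let $N<\infty$, and let $j$ be an index at which the test fails. Since $K>7$, (5.11) implies $N\ge j+4$. By (5.11), (5.10), and (5.8),

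$$7\psi_j^2\ge G_{j+3}-G_j\ge\Delta_{j+1}-\Delta_{j+2}-10\delta_j^2\ge\Delta_{j+2}/D-\delta_N^2.$$

Thus $\Delta_{j+2}\le D(7\psi_j^2+\delta_N^2)$. Splitting $G_N-G_j$ at the index $j+3$, we get

$$K\psi_j^2<G_N-G_j\le7\psi_j^2+\Delta_{j+2}+2\delta_N^2\le14D\psi_j^2+3D\delta_N^2.$$

Hence $\psi_j^2\le\delta_N^2$ and $\Delta_{N-2}\le\Delta_{j+2}\le8D\delta_N^2$. Now (5.12) gives $\psi_N^2\le19D\delta_N^2$, which implies the first inequality in (5.9).

For the second one, we show that

$$J(x^*)\le J(x^\dagger)+\delta_n^2+3K\psi_n^2,\qquad n\ge0.\tag{5.13}$$

We have $J(x^*)\le G_N$, so (5.10) settles the case $n\ge N$. For $n<N$ we have $G_{N-1}-G_n\le K\psi_n^2$ and

$$G_N-G_{N-1}\le\psi_{N-1}^2\le2K\psi_n^2.$$

The last step is trivial for $n=N-1$. For $n\le N-2$ it follows from (5.12) and the monotonicity of $G_n$. Hence $G_N\le G_n+3K\psi_n^2$, which proves (5.13).

If $N=\infty$, then $G_m\le G_n+K\psi_n^2$ for all $m>n\ge0$, and $\|\mathcal F(z_m)-y_\delta\|^2\le\alpha_mG_m\to0$. Lower semicontinuity gives $\mathcal F(x^*)=y_\delta$ and again (5.13). In both cases, (5.13) and (5.12) at the index $n+2$ complete the proof of (5.9).

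Under the source condition, the bound $\varphi(t)\le\varphi(\delta)(1+t/\delta)$ yields

$$\Delta(\alpha)\le\varphi(\delta)+\frac{\alpha\varphi(\delta)^2}{4\delta^2}.$$

Choose $n\ge0$ with $\alpha_n\le\delta^2/\varphi(\delta)<2\alpha_n$. Then $\Delta_n+\delta_n^2\le\frac{13}4\varphi(\delta)$, and (5.9) gives $\ell(x^*)\le(130K+6\sqrt D)\varphi(\delta)$. $\square$

Condition (5.8) depends only on the order of magnitude of $\Delta$.

**Lemma 5.7.** *Let $c_1a_n\le\Delta_n\le c_2a_n$ and $0\le a_{n+1}\le qa_n$ for $n\ge0$, with $c_1>0$ and $0<q<1$. Then (5.8) holds with a constant that depends only on $c_2/c_1$ and $q$. In particular, it holds if $\Delta(\alpha)\asymp\alpha^\kappa$ on $(0,\frac12]$ for some $\kappa>0$.*

*Proof.* Choose $l\ge1$ with $q^lc_2/c_1\le\frac12$. The function $t\mapsto\Delta(1/t)$ is convex, being a supremum of affine functions. Hence

$$\tfrac12\Delta_n\le\Delta_n-\Delta_{n+l}\le(2^l-1)(\Delta_n-\Delta_{n+1}).\qquad\square$$

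This allows us to pass from the linear decay condition to nonlinear problems. Assumption (5.14) below follows from the tangential cone condition on $\mathcal D$ with a constant less than one, where $A$ is a multiple of $\mathcal F'(x^\dagger)$.

**Corollary 5.8.** *In the setting above, let $\mathcal D$ be a subset of the Hilbert space $X$ that contains a ball around $x^\dagger$, and let $J(x)=\|x\|^2$. Suppose that, for some $L\ge1$ and an operator $A$ as in Section 2,*

$$L^{-1}\|A(x-x^\dagger)\|\le\|\mathcal F(x)-y\|\le L\|A(x-x^\dagger)\|,\qquad x\in\mathcal D.\tag{5.14}$$

*Let $D(x^\dagger)<\infty$ for Tikhonov regularization, and let (2.2) hold with $\mu\le\frac12$. Then there is $K_0$, independent of the noise, such that every fixed $K\ge K_0$ gives $\|x^*-x^\dagger\|=O(\delta^{2\mu/(2\mu+1)})$ for arbitrary noise.*

*Proof.* The defect of the linear problem is

$$\Delta^A(\alpha)=\sup_{h\in X}\Big(-2\langle x^\dagger,h\rangle-\|h\|^2-\frac{\|Ah\|^2}\alpha\Big)=\int\frac\alpha{\alpha+\lambda}\,d\|E_\lambda x^\dagger\|^2.\tag{5.15}$$

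The maximizer has norm at most $\|x^\dagger\|$. After multiplication by a suitable fixed $\sigma\in(0,1]$ it satisfies $x^\dagger+h\in\mathcal D$, and it then gives the value $(2\sigma-\sigma^2)\Delta^A(\alpha)$. With (5.14) we conclude that

$$\sigma L^{-2}\Delta^A(\alpha)\le\sigma\Delta^A(\alpha/L^2)\le\Delta(\alpha)\le\Delta^A(L^2\alpha)\le L^2\Delta^A(\alpha).$$

For $x^\dagger\ne0$, (5.2) and Chebyshev's inequality for the measure $r_n\,d\|E_\lambda x^\dagger\|^2$ give

$$1-\frac{\Delta^A(\alpha_{n+1})}{\Delta^A(\alpha_n)}\ge\frac{\int r_n(1-r_n)\,d\|E_\lambda x^\dagger\|^2}{2\int r_n\,d\|E_\lambda x^\dagger\|^2}\ge\frac{\int r_n^2(1-r_n)\,d\|E_\lambda x^\dagger\|^2}{2B_n^2}\ge\frac1{2D(x^\dagger)^2}.$$

By Lemma 5.7, (5.8) holds with some $D$; for $x^\dagger=0$ it is trivial. Take $K_0=17D$. Inserting $h=(x^*-x^\dagger)/2$ into (5.15) yields

$$\tfrac12\|x^*-x^\dagger\|^2\le J(x^*)-J(x^\dagger)+2\Delta^A(\alpha_n)+\frac{\|A(x^*-x^\dagger)\|^2}{2\alpha_n}.$$

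By (5.9) and (5.14), the right-hand side is at most a constant times $\Delta^A(\alpha_n)+\delta_n^2$. Since $\Delta^A(\alpha)\le\alpha^{2\mu}\|w\|^2$, minimizing over $n$ gives the rate. $\square$

## 6. Discussion

In [14], the noise condition is responsible for convergence, and the decay condition improves the rate. The results above show that a bound on the decay constant can do both jobs. The restriction of the search range is essential for this. For Tikhonov regularization and an error $e=Av$ with $v\in N(A)^\perp$ and $x^\dagger+v\ne0$, the quasi-optimality functional is positive and tends to zero. Unrestricted minimization therefore leads to $x^\dagger+v$, which can be far from $x^\dagger$ however small $\delta$ is.

There is no conflict with the Bakushinskii veto, which concerns all solutions at once. In (4.1) the veto is reflected by the single term $\varepsilon_K$, which depends on the solution but not on the noise. The estimate holds for every realization of a random error, whatever its distribution, and equally for systematic, modelling, and discretization errors. The inverse crime described in [14, Section 6], namely testing a rule only with favourable random noise, therefore does not affect this guarantee.

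The results have limits. Unlike the classical rules, the restricted rule needs a number $K$, and its error bound grows linearly with $K$. Section 4.2 shows that some such information is necessary and that linear growth in the decay constant cannot be avoided. The decay condition cannot be checked from noisy data, and the threshold $\bar\delta_0$ in Theorem 4.4 is not known to the user. Necessity has been proven for linear filters and sets closed under smoothing. We do not know whether (4.6) is necessary for conjugate gradients, or (5.8) for variational regularization. Finally, the constants in Section 5 have not been optimized, and suitable values of $K$ for computations remain to be determined by experiment.
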